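\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\kt}{\tilde{\kappa}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{On the multi-photon response of a quantum coherent feedback network of cavity-mediated qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Cui and Zhang showed that a coherent feedback network of two qubits and a cavity acts on a single photon through a transfer function. We extend this result to $N$ qubits and $n$ photons, with estimates that are uniform in $n$. The network starts in its ground state, and the photons share a bounded normalized pulse shape $\xi$ of duration $T=\|\xi\|_\infty^{-2}$. Qubits of equal frequency are assumed to have equal couplings; this is exactly the condition under which all photons always leave the network. First, an explicit $k$-term recursion, built from the responses to at most $k$ photons, gives the $n$-photon output state with squared error at most $n(Cn/T)^k$ whenever this number is at most $1$. The constant $C$ depends only on the network. Second, for slowly varying pulses and $n=o(T)$ we find the asymptotic fidelity of this formula. For each $k$ and all but finitely many carrier frequencies, it tends to $1$ if and only if $n=o(T^{k/(k+1)})$. Finally, in the same regime, we determine at every carrier frequency how many photons obey the transfer function formula itself. For two equally coupled qubits the answer is $n=o(T^{1/2})$ under equal nonzero detunings, $n=o(T^{2/3})$ at resonance, and every $n=o(T)$ under opposite nonzero detunings.

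\textbf{keywords.} multi-photon state, quantum coherent feedback network, Tavis--Cummings model, cluster expansion, open quantum systems
\end{abstract}

\section{Introduction}\label{sec:intro}

The nodes of a quantum network exchange information through pulses of light. To design such a network one must know which field state leaves a node when a given state enters it. If the node contains qubits, the photons of a pulse interact with one another inside it, and the outgoing state is in general entangled over infinitely many temporal modes.

For linear quantum systems the question is settled: the transfer function filters each photon separately, however many there are \cite{ZJ13,Z14}. The same rule holds for a class of finite-level systems driven by one photon \cite{PZJ16}, and the nonlinear correction for two photons is computed in \cite{PDZ16}. For general $n$ there are master equations for the system state \cite{BCBC12}, and exact expressions for the scattered field in terms of an effective Hamiltonian \cite{XF15,TFX18,FTR18}. The scattering matrix can be split into connected parts \cite{XF15,PP21}. Recently, a compact $n$-photon formula for a two-level atom was given in \cite{BWT26}, where it is also argued that a very long pulse should leave in a single mode. These identities do not say how large an error is made by keeping only the few-photon parts when $n$ is large. We know of no earlier norm estimate for this error that is uniform in $n$.

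The network considered here was introduced by Dong, Cui and Zhang \cite{DCZ20}. It consists of two double quantum dot (DQD) qubits coupled to a microwave cavity, as realized in \cite{Van18}, and a beamsplitter that closes a feedback loop. Theorem 1 of \cite{DCZ20} states that a photon with pulse shape $\xi$ leaves with pulse shape $\eta$, where $\eta[i\omega]=\tilde G[i\omega]\xi[i\omega]$. Theorem 4.1 of \cite{DZWW23} extends this to $N$ qubits, still for one photon. We treat $N$ qubits, initially in the ground state and driven by $n$ photons with a common bounded pulse shape of duration $T$. We assume that qubits of equal frequency have equal couplings. This cannot be dropped, since otherwise the output need not be an $n$-photon state (Remark \ref{rem:necessary}). We obtain three results.

Firstly, the $n$-photon output is generated from the responses to $1,\dots,k$ photons by a $k$-term recursion, with squared error at most $n(Cn/T)^k$ whenever this number is at most $1$; see Theorem \ref{thm:main}. The constant is independent of $n$, $k$ and the pulse. The case $k=1$ is the transfer function formula $\xi^{\otimes n}\mapsto\eta^{\otimes n}$. The coefficients of the recursion are Boolean cumulants \cite{SW97} of the output amplitudes, and the proof adapts the low-density cluster expansion of statistical mechanics \cite{R69}.

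Secondly, for slowly varying pulses and $n=o(T)$, we compute the asymptotic fidelity of the $k$-term formula; see Theorem \ref{thm:sharp}. It follows that, for each $k$, the range $n=o(T^{k/(k+1)})$ provided by Theorem \ref{thm:main} is optimal at all but finitely many carrier frequencies.

Finally, in the same regime, we settle the case $k=1$ at every carrier frequency; see Lemma \ref{lem:nu} and Theorem \ref{thm:linear}. The exceptional cases reflect effects known for monochromatic driving: the quenching of two-photon fluorescence \cite{RKF11}, dark states of oppositely detuned pairs \cite{SRZ12}, and the delayed saturation of resonant emitters \cite{KRK21}. What is new here is the complete classification and the resulting critical photon numbers for Fock pulses.

Section \ref{sec:pre} fixes the notation and Section \ref{sec:model} describes the network. The three results are proved in Sections \ref{sec:state}, \ref{sec:long} and \ref{sec:linear}, in that order. Section \ref{sec:conclusion} lists what remains open.

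\section{Preliminaries}\label{sec:pre}

This section collects the facts about open systems and photon states that are used later.

\emph{Notation}. Inner products are antilinear in the first argument, and $\ket{\Phi_0}$ is the vacuum of the field. We write $\Delta_n=\{(t_1,\dots,t_n)\in\RR^n:t_1<\dots<t_n\}$, and $[u^n]F$ for the $n$th Taylor coefficient of $F$ at $0$. The letters $C$ and $c$, with or without indices, denote positive constants that depend only on the network. The value of $C$ may change from line to line.

\subsection{System and field}

Consider a system with Hamiltonian $H$, coupled by an operator $L$ to a Boson field with $[b(t),b^\dagger(r)]=\delta(t-r)$. The joint evolution solves the quantum stochastic differential equation
\begin{equation}\label{eq:qsde}
dU(t,t_0)=\{K\,dt+L\,dB^\dagger(t)-L^\dagger dB(t)\}U(t,t_0),\qquad K\triangleq-iH-\tfrac12L^\dagger L,
\end{equation}
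with $U(t_0,t_0)=I$. For $\alpha\in L^2(\RR)$ let $e(\alpha)=\exp(\int\alpha(t)b^\dagger(t)dt)\ket{\Phi_0}$. If $H$ and $L$ are bounded, \eqref{eq:qsde} has a unique unitary solution \cite{HP84}, and for system vectors $x,x'$
\begin{equation}\label{eq:weak}
\langle x'\otimes e(\alpha'),U(t,t_0)\,x\otimes e(\alpha)\rangle=e^{\langle\alpha',\alpha\rangle}\langle x',X(t)x\rangle,
\end{equation}
where $\dot X=(K+\overline{\alpha'(t)}L-\alpha(t)L^\dagger)X$ and $X(t_0)=I$.

\subsection{Continuous-mode multi-photon states}

A symmetric function $\psi\in L^2(\RR^n)$ is the pulse shape of the $n$-photon vector
\[
\ket{\psi}=\frac1{\sqrt{n!}}\int_{\RR^n}\psi(t_1,\dots,t_n)\,b^\dagger(t_1)\cdots b^\dagger(t_n)\,dt_1\cdots dt_n\ket{\Phi_0}.
\]
We specify pulse shapes on $\Delta_n$ and extend them by symmetry, so that $\langle\psi,\psi'\rangle=n!\int_{\Delta_n}\overline\psi\psi'$. Our inputs are the Fock states $\xi^{\otimes n}=\xi(t_1)\cdots\xi(t_n)$, where $\xi$ is bounded and $\|\xi\|_2=1$. Put
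\[
\varepsilon\triangleq\sup_t|\xi(t)|,\qquad T\triangleq\varepsilon^{-2}.
\]
We call $T$ the duration of the pulse. The peak photon flux is $n/T$.

\section{Coherent feedback network}\label{sec:model}

The network has $N$ qubits with lowering operators $\sigma_{-,j}$, and a cavity mode $a$ with decay rate $\kappa>0$. The loop is closed by a beamsplitter with reflection parameter $\mu\in[0,1)$. As shown in \cite[Section 3]{DCZ20}, the only effect of the loop is to replace $\kappa$ by $\kt=\frac{1-\mu}{1+\mu}\kappa$. Thus the network is described by \eqref{eq:qsde} with
\begin{equation}\label{eq:model}
L=\sqrt{\kt}\,a,\qquad H=\delta_ra^\dagger a+\sum_{j=1}^N\delta_j\hat n_j+a^\dagger S_-+aS_+,\qquad S_\pm=\sum_{j=1}^N\Gamma_j\sigma_{\pm,j},
\end{equation}
where $\hat n_j=\sigma_{+,j}\sigma_{-,j}$. The detunings $\delta_r,\delta_j$ are real. The couplings are nonzero, and we take $\Gamma_j>0$ by absorbing signs into $\sigma_{\pm,j}$. Up to a constant in $H$, the model of \cite{DCZ20} is the case $N=2$, $\delta_r=\delta\omega_r$, $\delta_j=-\delta\omega_j$.

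\begin{assumption}\label{ass}
If $\delta_j=\delta_l$, then $\Gamma_j=\Gamma_l$.
\end{assumption}

This assumption is in force throughout, except in Remark \ref{rem:necessary}. It allows arbitrary couplings when the frequencies are distinct. The qubits that share a frequency form a \emph{group}. The system starts in the state $\zeta$ with no excited qubit and an empty cavity. We may therefore restrict it to the vectors that are invariant under permutations within each group. A group of $q$ qubits is then a spin $q/2$, and its collective lowering operator annihilates only its unexcited state.

Let $\cH_m$ be the finite-dimensional space of invariant vectors on which $\mathcal N=a^\dagger a+\sum_j\hat n_j$ equals $m$. Then $\cH_0=\mathbb C\zeta$, $K\zeta=0$, $K$ preserves $\cH_m$, and $L$ maps $\cH_m$ to $\cH_{m-1}$ with norm at most $\sqrt{\kt m}$. The transfer function is
\begin{equation}\label{eq:G}
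\tilde G[s]=1-\langle\zeta,L(s-K)^{-1}L^\dagger\zeta\rangle
=1-\frac{\kt}{s+i\delta_r+\kt/2+\sum_j\Gamma_j^2/(s+i\delta_j)}.
\end{equation}

\begin{remark}
The total number of excitations in the system and the field is conserved. For an $n$-photon input, $H$ and $L$ can thus be replaced by their restrictions to $\cH_0\oplus\dots\oplus\cH_n$. These are bounded, so \eqref{eq:weak} applies.
\end{remark}

\section{The steady-state output field state}\label{sec:state}

In this section we write the output state exactly, split it into connected amplitudes, and estimate the effect of discarding those of high order.

\subsection{The exact output and its connected amplitudes}

The first step is a stability estimate that covers all excitation numbers at once.

\begin{lemma}\label{lem:stable}
There are $M\ge1$ and $\gamma>0$ such that $\|e^{Kt}|_{\cH_m}\|\le Me^{-\gamma mt}$ for all $m\ge0$ and $t\ge0$.
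\end{lemma}

\textbf{Proof.}
We have $K+K^\dagger=-\kt a^\dagger a$. If $m\ge2N$, then $a^\dagger a\ge m/2$ on $\cH_m$, so the norm is at most $e^{-\kt mt/4}$. For the finitely many remaining $m\ge1$ it suffices to exclude imaginary eigenvalues.

Let $x\in\cH_m$ and $Kx=-iEx$ with $E$ real. Then $ax=0$ and $Hx=Ex$, which gives $S_-x=0$ and $\sum_j\delta_j\hat n_jx=Ex$. The contribution to $S_-x$ of the group with frequency $\delta$ lies in the eigenspace of $\sum_j\delta_j\hat n_j$ with eigenvalue $E-\delta$. These eigenvalues are distinct, so every contribution vanishes. Hence no group is excited, and $x=0$ because $m\ge1$. $\square$

Let $V(t,s)$ be the propagator of $\dot x=(K-\xi(t)L^\dagger)x$, that is,
\begin{equation}\label{eq:dyson}
V(t,s)=\sum_{p\ge0}(-1)^p\int_{s<r_1<\dots<r_p<t}\xi(r_1)\cdots\xi(r_p)\,e^{K(t-r_p)}L^\dagger\cdots L^\dagger e^{K(r_1-s)}\,dr .
\end{equation}
It acts on sequences $x=(x_m)_{m\ge0}$ with $x_m\in\cH_m$, and each component of $Vx$ is a finite sum. Define
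\[
v(t)=V(t,-\infty)\zeta,\qquad J(t)=L+\xi(t).
\]
The components of $v(t)$ exist by Lemma \ref{lem:stable}. Note that $\bra\zeta V(t,s)=\bra\zeta$ and $V(t,s)v(s)=v(t)$.

The next formula is of a known type \cite{TFX18,FTR18}. We prove it because we need convergence in norm.

\begin{lemma}\label{lem:exact}
As $t_0\to-\infty$ and $t\to\infty$, the state $U(t,t_0)\,\zeta\otimes\ket{\xi^{\otimes n}}$ converges in norm to $\zeta\otimes\ket{\eta_n}$, where on $\Delta_n$
\begin{equation}\label{eq:exact}
\eta_n(t_1,\dots,t_n)=\langle\zeta,J(t_n)V(t_n,t_{n-1})J(t_{n-1})\cdots V(t_2,t_1)J(t_1)v(t_1)\rangle .
\end{equation}
In particular $\|\eta_n\|=1$, and $\eta\triangleq\eta_1$ satisfies $\eta[i\omega]=\tilde G[i\omega]\xi[i\omega]$.
\end{lemma}

\textbf{Proof.}
Suppose first that $\xi$ is supported in $[t_0,t_*]$, and let $t\ge t_*$. Take $\alpha=z\xi$ and $x=x'=\zeta$ in \eqref{eq:weak}. Absorbing the scalar factor into $X$ turns the generator into $K-\alpha L^\dagger+\overline{\alpha'}(L+\alpha)$. Expand the solution in powers of $\overline{\alpha'}$. By counting excitations, the term of degree $n$ in $\overline{\alpha'}$ has degree $n$ in $z$. Since $e(z\xi)=\sum_nz^n\ket{\xi^{\otimes n}}/\sqrt{n!}$, the $\zeta$-component of $U(t,t_0)\,\zeta\otimes\ket{\xi^{\otimes n}}$ has the pulse shape \eqref{eq:exact} restricted to $t_n<t$.

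The other components have total squared norm $\sum_{m=1}^n\operatorname{Tr}P_m(t)$, where $P_m$ is the block on $\cH_m$ of the reduced system state. After time $t_*$ the input is vacuum, so $\dot P_m=KP_m+P_mK^\dagger+LP_{m+1}L^\dagger$ with $P_{n+1}=0$. By Lemma \ref{lem:stable} and downward induction, $P_m(t)\to0$ for $m\ge1$.

For general $\xi$, restrict $\xi$ to growing bounded intervals. The input vectors converge in norm, and by unitarity so do the evolved vectors, uniformly in $t$ and $t_0$. The right side of \eqref{eq:exact} converges pointwise by dominated convergence. This proves the first claim. Finally, $\eta(t)=\xi(t)-\int_{-\infty}^t\langle\zeta,Le^{K(t-r)}L^\dagger\zeta\rangle\xi(r)dr$, which is the filter \eqref{eq:G}. $\square$

Put $\eta_0=1$, and define the \emph{connected amplitudes} $c_m$ on $\Delta_m$ recursively by
\begin{equation}\label{eq:cum}
\eta_n(t_1,\dots,t_n)=\sum_{m=1}^n\eta_{n-m}(t_1,\dots,t_{n-m})\,c_m(t_{n-m+1},\dots,t_n).
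\end{equation}
Thus $c_1=\eta$ and $c_2=\eta_2-\eta^{\otimes2}$. In general $c_m$ is determined by the responses to at most $m$ photons. Let $W(t,s)=V(t,s)-\ket{v(t)}\bra\zeta$. Insert $V=W+\ket v\bra\zeta$ into \eqref{eq:exact}, and sort the terms by the latest gap in which $\ket v\bra\zeta$ occurs. Comparison with \eqref{eq:cum} gives
\begin{equation}\label{eq:cW}
c_m(t_1,\dots,t_m)=\langle\zeta,J(t_m)W(t_m,t_{m-1})J(t_{m-1})\cdots W(t_2,t_1)J(t_1)v(t_1)\rangle .
\end{equation}

Although $L$ is unbounded, \eqref{eq:cW} grows at most geometrically in $m$. To see this we use the norm
\[
\|x\|_*=\sum_{m\ge0}\sqrt{m!}\,(R/\varepsilon)^m\|x_m\|,\qquad R=\frac{\gamma}{2M\sqrt{\kt}},
\]
and the corresponding operator norm. Put $h(t)=\gamma\int_{-\infty}^te^{-\gamma(t-r)}|\xi(r)|dr$ and $\rho=|\xi|+h$. Then $h\le\varepsilon$, $\rho\le2\varepsilon$ and $\|\rho\|_2\le2$.

\begin{lemma}\label{lem:bound}
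We have $\|J(t)\|_*\le C\varepsilon$ and $\|W(t,s)\|_*\le4Me^{-\gamma(t-s)}$ for $t\ge s$. Moreover, for all $m\ge1$,
\begin{equation}\label{eq:cbound}
|c_m(t_1,\dots,t_m)|\le C^m\varepsilon^{m-1}\rho(t_1)\,e^{-\gamma(t_m-t_1)} .
\end{equation}
\end{lemma}

\textbf{Proof.}
The bound $\|L|_{\cH_m}\|\le\sqrt{\kt m}$ gives $\|L\|_*\le\sqrt{\kt}\,\varepsilon/R$, and hence the first claim. By Lemma \ref{lem:stable}, the $p$th term of \eqref{eq:dyson} maps $\cH_m$ to $\cH_{m+p}$ with Hilbert space norm at most
\begin{equation}\label{eq:pterm}
M^{p+1}\kt^{p/2}\sqrt{\frac{(m+p)!}{m!}}\;e^{-\gamma m(t-s)}\,\frac1{p!}\Big(\int_s^te^{-\gamma(t-r)}|\xi(r)|dr\Big)^p .
\end{equation}
For $m=0$ one factor $M$ can be omitted. Therefore
\begin{equation}\label{eq:vbound}
\|v(t)-\zeta\|_*\le\sum_{p\ge1}\Big(\frac{h(t)}{2\varepsilon}\Big)^p\le\frac{h(t)}\varepsilon\le1 .
\end{equation}
For $m\ge1$ put $\theta=e^{-\gamma(t-s)}$. Then \eqref{eq:pterm} gives
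\[
\|V(t,s)|_{\cH_m}\|_*\le M\theta^m\sum_{p\ge0}\binom{m+p}p\Big(\frac{1-\theta}2\Big)^p
=\frac{2M}{1+\theta}\Big(\frac{2\theta}{1+\theta}\Big)^m\le4M\theta .
\]
Now $W(t,s)x=V(t,s)x'$ with $x'=x-\langle\zeta,x\rangle v(s)$. The vector $x'$ has no component in $\cH_0$, and $\|x'\|_*\le\|x\|_*$ by \eqref{eq:vbound}. This proves the second claim.

Finally, $J(t)\zeta=\xi(t)\zeta$ and \eqref{eq:vbound} give $\|J(t)v(t)\|_*\le C\rho(t)$. Since $|\langle\zeta,x\rangle|\le\|x\|_*$, the estimate \eqref{eq:cbound} follows from \eqref{eq:cW}. $\square$

\subsection{The many-photon output from few-photon responses}

For $k\ge1$ put $\eta^{(k)}_0=1$ and define, on $\Delta_n$,
\begin{equation}\label{eq:rec}
\eta_n^{(k)}(t_1,\dots,t_n)=\sum_{m=1}^{\min(k,n)}\eta^{(k)}_{n-m}(t_1,\dots,t_{n-m})\,c_m(t_{n-m+1},\dots,t_n).
\end{equation}
Equivalently, $\eta_n^{(k)}$ is a sum over the partitions of $t_1,\dots,t_n$ into consecutive blocks of size at most $k$, with a factor $c_m$ for each block of size $m$. Only $\cH_0,\dots,\cH_k$ enter this formula. We have $\eta^{(1)}_n=\eta^{\otimes n}$, and $\eta_n^{(k)}=\eta_n$ for $n\le k$. We also write $\eta_n^{(\infty)}=\eta_n$.

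We estimate the overlaps of these functions through the logarithm of their generating function. In the logarithm, unitarity cancels the terms of orders $2,\dots,k$.

\begin{lemma}\label{lem:log}
Let $k$ be finite, $1\le k\le k'\le\infty$, and $I_n=\langle\eta_n^{(k)},\eta_n^{(k')}\rangle$. There are $c$ and $C_1$, independent of $k$, $k'$ and $\xi$, such that for $|u|<cT$
\begin{equation}\label{eq:log}
\sum_{n\ge0}I_n\frac{u^n}{n!}=e^{u+\varphi(u)},\qquad\varphi(u)=\sum_{m>k}\varphi_mu^m,\qquad|\varphi_m|\le8C_1(cT)^{1-m}.
\end{equation}
Moreover, $\varphi_{k+1}=(I_{k+1}-1)/(k+1)!$.
\end{lemma}

\textbf{Proof.}
The product $\overline{\eta_m^{(k)}}\eta_m^{(k')}$ is a sum over pairs of partitions into consecutive blocks. Let $w_m$ be the sum over those pairs that have no common cut. There are at most $3^{m-1}$ such pairs. For each of them, every gap $(t_j,t_{j+1})$ lies inside a block of at least one of the two partitions. Apply \eqref{eq:cbound}, keep the factor $\rho(t_1)$ of the two first blocks, and use $\rho\le2\varepsilon$ for the other blocks. This gives
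\begin{equation}\label{eq:wbound}
|w_m(t_1,\dots,t_m)|\le C_1^m\varepsilon^{2m-2}\rho(t_1)^2e^{-\gamma(t_m-t_1)} .
\end{equation}
Let $F_0=1$ and $F_n(t)=\int_{t<t_1<\dots<t_n}\overline{\eta_n^{(k)}}\eta_n^{(k')}$. Splitting each pair of partitions at its first common cut, we obtain
\begin{equation}\label{eq:renewal}
F_n(t)=\sum_{m=1}^n\int_{t<t_1<\dots<t_m}w_m(t_1,\dots,t_m)F_{n-m}(t_m)\,dt_1\cdots dt_m .
\end{equation}

To solve \eqref{eq:renewal}, consider the following equation for a function $\lambda$ on $\RR$:
\begin{equation}\label{eq:fixed}
\lambda(t_1)=\sum_{m\ge1}u^m\int_{t_1<t_2<\dots<t_m}w_m(t_1,\dots,t_m)\exp\Big(-\int_{t_1}^{t_m}\lambda\Big)dt_2\cdots dt_m .
\end{equation}
Let $c=\gamma/(16C_1)$ and $|u|<cT$, so that $\theta\triangleq2C_1\varepsilon^2|u|/\gamma<1/8$. If $\sup|\lambda|\le\gamma/2$, the $m$th term on the right has modulus at most
\begin{equation}\label{eq:mterm}
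C_1|u|\,\rho(t_1)^2\,\theta^{m-1}.
\end{equation}
Their sum is at most $2C_1|u|\rho(t_1)^2\le4\gamma\theta\le\gamma/2$. So the right side of \eqref{eq:fixed} maps the ball $\sup|\lambda|\le\gamma/2$ into itself. On this ball the exponential has Lipschitz constant at most $(t_m-t_1)e^{\gamma(t_m-t_1)/2}$ in the supremum norm. Hence the map has Lipschitz constant at most $4\sum_m(m-1)\theta^m<1$.

The fixed point $\lambda$ is analytic in $u$, being a uniform limit of analytic iterates, and
\begin{equation}\label{eq:lambda}
|\lambda(t)|\le2C_1|u|\rho(t)^2,\qquad\int_\RR|\lambda|\le8C_1|u| .
\end{equation}
The function $F(t)=\exp\int_t^\infty\lambda$ satisfies
\[
F(t)=1+\int_t^\infty\lambda F=1+\sum_{m\ge1}u^m\int_{t<t_1<\dots<t_m}w_m\,F(t_m).
\]
Its Taylor coefficients in $u$ therefore obey \eqref{eq:renewal}, and so they equal $F_n(t)$. Letting $t\to-\infty$ gives $\sum_nI_nu^n/n!=\exp\int_\RR\lambda$. Since $\int w_1=\|\eta\|^2=1$, we have $\int_\RR\lambda=u+\varphi(u)$ with
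\begin{equation}\label{eq:phi}
\varphi(u)=\sum_{m\ge2}u^m\int_{\Delta_m}w_m\exp\Big(-\int_{t_1}^{t_m}\lambda\Big).
\end{equation}
Cauchy's estimate and \eqref{eq:lambda} give the bound on $\varphi_m$.

For $n\le k$, Lemma \ref{lem:exact} gives $I_n=\|\eta_n\|^2=1$. Hence $e^{\varphi(u)}=1+\frac{I_{k+1}-1}{(k+1)!}u^{k+1}+O(u^{k+2})$, which proves the remaining claims. $\square$

Our main theorem now follows by extracting a coefficient.

\begin{theorem}\label{thm:main}
Let the network \eqref{eq:model} satisfy Assumption \ref{ass} and start in its ground state. There is a constant $C_*$, depending only on the network, with the following property. Let $\xi$ be any bounded pulse shape with $\|\xi\|_2=1$ and duration $T$, and let $n,k\ge1$. Then the steady-state output for the input $\xi^{\otimes n}$ is a pure $n$-photon state. Its pulse shape $\eta_n$ and the function $\eta_n^{(k)}$ in \eqref{eq:rec} satisfy
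\begin{equation}\label{eq:main}
\big\|\eta_n-\eta_n^{(k)}\big\|^2\le n\Big(\frac{C_*n}T\Big)^k
\end{equation}
whenever the right side is at most $1$. For $n\le k$ the two functions coincide.
\end{theorem}

\textbf{Proof.}
Only \eqref{eq:main} remains to be shown. By \eqref{eq:log}, $I_n=\sum_{j=0}^n\frac{n!}{(n-j)!}[u^j]e^{\varphi}$. The coefficients of $e^\varphi$ are bounded in modulus by those of $\exp\sum_m|\varphi_m|u^m$, and $n!/(n-j)!\le n^j$. Therefore
\begin{equation}\label{eq:major}
|I_n-1|\le e^D-1,\qquad D\triangleq\sum_m|\varphi_m|n^m .
\end{equation}
Take $C_*=\max(2,96C_1)/c$, and let $E\le1$ denote the right side of \eqref{eq:main}. Then $n\le cT/2$, so that $D\le16C_1n(n/cT)^k\le E/6$. Applying \eqref{eq:major} with $k'=k$ and with $k'=\infty$, we get
\[
\|\eta_n-\eta_n^{(k)}\|^2=\big(\|\eta_n^{(k)}\|^2-1\big)-2\re\big(\langle\eta_n^{(k)},\eta_n\rangle-1\big)\le3(e^{E/6}-1)\le E.\qquad\square
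\]

\begin{remark}
The case $n=k=1$ gives \cite[Theorem 1]{DCZ20} and \cite[Theorem 4.1]{DZWW23}. Assumption \ref{ass} is no restriction in that case, because for one photon the qubits of a common frequency act as one qubit with coupling $(\sum\Gamma_j^2)^{1/2}$.
\end{remark}

\begin{remark}
For fixed $k$ the error tends to zero when $n=o(T^{k/(k+1)})$. Since $C_*$ does not depend on $k$, the theorem also reaches a fixed positive flux. If $n/T\le1/(2C_*)$ and $0<\epsilon<1$, the responses to at most $\lceil\log_2(n/\epsilon^2)\rceil$ photons give the $n$-photon output to within $\epsilon$ in norm.
\end{remark}

\section{The fidelity for long pulses}\label{sec:long}

We now ask whether the exponent $k/(k+1)$ can be improved. In this section and the next, the pulse is
\begin{equation}\label{eq:long}
\xi(t)=T^{-1/2}f(t/T)\,e^{-i\omega t},\qquad f,f'\in L^2(\RR),\quad\|f\|_2=\|f\|_\infty=1,
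\end{equation}
with a fixed absolutely continuous envelope $f$ and a fixed real carrier frequency $\omega$. Implied constants in limits $T\to\infty$ may depend on $f$, $\omega$ and $k$.

We work in the rotating frame, replacing $\xi(t)$ by $e^{i\omega t}\xi(t)$ and $K$ by $K_\omega=K+i\omega\mathcal N$. This shifts all detunings by $-\omega$ and multiplies $\eta_n$, $c_n$ and $\eta_n^{(k)}$ by $e^{i\omega(t_1+\dots+t_n)}$. The overlaps and the estimates of Section \ref{sec:state} are unchanged.

\subsection{The monochromatic response}

Formulas \eqref{eq:exact}--\eqref{eq:cW} make sense for the constant function $\xi=1$. Then $v(t)$ is the constant sequence $\hat v$ given by $\hat v_0=\zeta$ and $K_\omega\hat v_m=L^\dagger\hat v_{m-1}$. The amplitude $c_m$ becomes a continuous function $\beta_m(s_1,\dots,s_{m-1})$ of the gaps $s_j=t_{j+1}-t_j\ge0$, which decays exponentially by the proof of Lemma \ref{lem:bound}. Put
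\[
g\triangleq\beta_1=\tilde G[-i\omega],\qquad\Sigma_m(\omega)\triangleq\int_{[0,\infty)^{m-1}}|\beta_m(s)|^2ds\quad(m\ge2).
\]

Write $\hat v_1=(x_0a^\dagger+\sum_jx_j\sigma_{+,j})\zeta$ and $\chi=\sum_j\Gamma_jx_j$. The equation for $\hat v_1$ reads
\begin{equation}\label{eq:x}
(\delta_j-\omega)x_j+\Gamma_jx_0=0,\qquad-\big(i(\delta_r-\omega)+\kt/2\big)x_0-i\chi=\sqrt{\kt},
\end{equation}
and $g=1+\sqrt{\kt}x_0$. It is convenient to remove the linear cavity field by setting $y=e^{-x_0a^\dagger}\hat v$. Since $e^{-x_0a^\dagger}ae^{x_0a^\dagger}=a+x_0$, we obtain from \eqref{eq:x}
\begin{equation}\label{eq:y}
y_0=\zeta,\qquad K_\omega y_m=i(x_0S_+-\chi a^\dagger)y_{m-1},\qquad\hat r\triangleq(1+L-g)\hat v=e^{x_0a^\dagger}Ly .
\end{equation}
The next two components are
\begin{equation}\label{eq:y2}
y_1=\sum_jx_j\sigma_{+,j}\zeta,\qquad
y_2=\sum_{j<l}x_jx_l\sigma_{+,j}\sigma_{+,l}\zeta-iK_\omega^{-1}a^\dagger\sum_j\Gamma_jx_j^2\sigma_{+,j}\zeta .
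\end{equation}
Indeed, by \eqref{eq:x}, $K_\omega$ maps the first sum in $y_2$ to $i(x_0S_+-\chi a^\dagger)y_1+ia^\dagger\sum_j\Gamma_jx_j^2\sigma_{+,j}\zeta$.

\begin{lemma}\label{lem:nonzero}
For each $m\ge2$, $\Sigma_m(\omega)>0$ for all but finitely many real $\omega$.
\end{lemma}

\textbf{Proof.}
The number $\beta_m(0)$ is a rational function of $\omega$. As $\beta_m$ is continuous in $s$, it suffices to show that this rational function is not identically zero.

Let $|\omega|\to\infty$. By \eqref{eq:x}, $x_0=O(\omega^{-1})$, $\chi=O(\omega^{-2})$ and
\begin{equation}\label{eq:xlarge}
x_j^2=-\kt\Gamma_j^2\omega^{-4}+O(\omega^{-5}).
\end{equation}
On $\cH_p$, $p\ge1$, we have $K_\omega^{-1}=(ip\omega)^{-1}+(p\omega)^{-2}K+O(\omega^{-3})$. By \eqref{eq:y} and induction, $y_p$ is a constant multiple of $\omega^{-2p}S_+^p\zeta$ up to an error $O(\omega^{-2p-1})$. Since $LS_+^p\zeta=0$, the numbers $A_p=\langle\zeta,L^py_p\rangle$ are $O(\omega^{-7})$ for $p\ge3$. Also $A_0=1$ and $A_1=0$. From \eqref{eq:y2}, \eqref{eq:xlarge} and $\langle\zeta,a^2Ka^\dagger\sigma_{+,j}\zeta\rangle=-2i\Gamma_j$ we get
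\[
A_2=\frac{\kt^2}{2\omega^6}\sum_j\Gamma_j^4+O(\omega^{-7}).
\]
At coinciding times, \eqref{eq:exact} becomes
\[
\langle\zeta,(1+L)^n\hat v\rangle=\langle\zeta,(g+L)^ny\rangle=g^n+\binom n2g^{n-2}A_2+O(\omega^{-7}).
\]
Insert this into \eqref{eq:cum}. Since $\binom n2-\binom{n-1}2=n-1$, induction gives $\beta_m(0)=g^{m-2}A_2+O(\omega^{-7})$ for every $m\ge2$. As $g\to1$, this is nonzero for large $|\omega|$. $\square$

\begin{remark}\label{rem:necessary}
Assumption \ref{ass} is necessary for Theorem \ref{thm:main}. Suppose that $\delta_j=\delta_l$ and $\Gamma_j\ne\Gamma_l$, and work in the full system space. The vector $\psi_d=(\Gamma_l\sigma_{+,j}-\Gamma_j\sigma_{+,l})\zeta$ satisfies $L\psi_d=0$ and $H\psi_d=\delta_j\psi_d$. Hence $\bra{\psi_d}V(t,s)$ equals $\bra{\psi_d}$ up to a phase.

Send two photons with a pulse shape proportional to $e^{pt}$ for $t\le0$ and zero afterwards, where $p>0$. The integrals defining $v(t)$ converge because $e^{Kt}$ is a contraction, and \eqref{eq:x}--\eqref{eq:xlarge} hold with $\omega=ip$. Moreover $\langle\psi_d,\hat v_1\rangle=0$. By the expansion used for Lemma \ref{lem:exact}, the amplitude for one photon to leave at a time $t_1<0$ while the system stays in $\psi_d$ is a nonzero multiple of
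\[
\langle\psi_d,(1+L)\hat v\rangle=\langle\psi_d,Ly_2\rangle=\frac{\kt^{3/2}\Gamma_j\Gamma_l(\Gamma_j^2-\Gamma_l^2)}{2\omega^5}+O(|\omega|^{-6}).
\]
This is nonzero for large $p$. So with positive probability one excitation never leaves, and the output is not a two-photon state. Two-photon trapping of this kind is known in waveguide QED \cite{CFBC18,TMFV20}.
\end{remark}

\subsection{The asymptotic fidelity}

Beyond the range of Theorem \ref{thm:main}, the estimate \eqref{eq:major} gives no information. We replace it by a uniform version of the standard saddle-point argument \cite[Chapter VIII]{FS09}.

\begin{lemma}\label{lem:saddle}
Let $n\to\infty$. Let $\varphi$, which may depend on $n$, be analytic on $|u|\le4n$ with $|\varphi|\le D=o(n)$ there. Then
\[
n!\,[u^n]e^{u+\varphi(u)}=(1+o(1))\exp\big(\varphi(n)+O(D^2/n)\big).
\]
\end{lemma}

\textbf{Proof.}
On $|u|\le2n$ we have $|u\varphi'(u)|\le D$ and $|u^2\varphi''(u)|\le2D$. For large $n$ the map $r\mapsto n-r\varphi'(r)$ therefore sends the disc $|r-n|\le D$ into itself, and has a fixed point $r$. Cauchy's formula gives
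\[
[u^n]e^{u+\varphi}=\frac{e^{r+\varphi(r)}}{2\pi r^n}\int_{-\pi}^\pi e^{\Theta(\theta)}d\theta,\qquad
\Theta(\theta)=r(e^{i\theta}-1)+\varphi(re^{i\theta})-\varphi(r)-in\theta .
\]
Here $\Theta(0)=\Theta'(0)=0$ and $\Theta''(\theta)=-ne^{i\theta}+O(D)$. Thus $\Theta(\theta)=n(e^{i\theta}-1-i\theta)+O(D\theta^2)$, and $\re\Theta\le-n\theta^2/\pi^2$ for large $n$. After rescaling $\theta$ by $\sqrt n$, dominated convergence shows that the integral is $(1+o(1))\sqrt{2\pi/n}$. Moreover $e^rr^{-n}=e^nn^{-n}e^{O(D^2/n)}$ and $\varphi(r)=\varphi(n)+O(D^2/n)$. Stirling's formula completes the proof. $\square$

\begin{theorem}\label{thm:sharp}
Let the network be as in Theorem \ref{thm:main}, let $\xi$ be given by \eqref{eq:long}, and fix $k\ge1$. If $n,T\to\infty$ with $n/T\to0$, then
\begin{equation}\label{eq:fid}
-\log\frac{|\langle\eta_n^{(k)},\eta_n\rangle|^2}{\|\eta_n^{(k)}\|^2}
=\Big(\Sigma_{k+1}(\omega)\int|f|^{2k+2}+o(1)\Big)\frac{n^{k+1}}{T^k}+o(1).
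\end{equation}
Consequently, in this regime and for all but finitely many $\omega$, the fidelity on the left tends to $1$ if and only if $n/T^{k/(k+1)}\to0$, and it tends to $0$ if and only if $n/T^{k/(k+1)}\to\infty$.
\end{theorem}

\textbf{Proof.}
By Lemma \ref{lem:log}, we may apply Lemma \ref{lem:saddle} with $D=O(n^{k+1}/T^k)=o(n)$. For both $k'=k$ and $k'=\infty$ this gives
\[
\log|I_n|=n^{k+1}\re\varphi_{k+1}+o(n^{k+1}/T^k)+o(1).
\]
By the formula for $\varphi_{k+1}$, the left side of \eqref{eq:fid} equals, up to errors of the same size, $n^{k+1}$ times
\[
\frac{\|\eta_{k+1}^{(k)}\|^2-2\re\langle\eta_{k+1}^{(k)},\eta_{k+1}\rangle+1}{(k+1)!}
=\frac{\|\eta_{k+1}-\eta_{k+1}^{(k)}\|^2}{(k+1)!}=\int_{\Delta_{k+1}}|c_{k+1}|^2 .
\]

It remains to find the limit of this integral. The amplitude $c_m$ is homogeneous of degree $m$ in $\xi$ and covariant under time shifts. By \eqref{eq:dyson} and Lemma \ref{lem:stable}, it is continuous under bounded pointwise convergence of $\xi$. Hence
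\begin{equation}\label{eq:local}
T^{m/2}c_m(T\tau,T\tau+s_1,\dots,T\tau+s_1+\dots+s_{m-1})\to f(\tau)^m\beta_m(s).
\end{equation}
By \eqref{eq:cbound}, the left side is bounded by $C^m\sqrt T\rho(T\tau)e^{-\gamma\sum s_j}$. The function $\sqrt T\rho(T\tau)$ tends to $2|f(\tau)|$ pointwise and in $L^2$. The dominated convergence theorem, in its version with convergent majorants, gives $T^{m-1}\int_{\Delta_m}|c_m|^2\to\Sigma_m(\omega)\int|f|^{2m}$. This proves \eqref{eq:fid}. The last claim follows from Lemma \ref{lem:nonzero}. $\square$

\section{The critical photon number of the transfer function formula}\label{sec:linear}

Theorem \ref{thm:sharp} leaves out finitely many carrier frequencies, and these include some of the configurations studied in \cite{DCZ20}. In this section we treat the formula $\eta_n\approx\eta^{\otimes n}$ at every frequency. The relevant quantity is
\[
\nu\triangleq\min\{m\ge1:Ly_m\ne0\}\in\{2,3,\dots,\infty\}.
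\]
Call two distinct groups \emph{mirror groups} if their frequencies add up to $2\omega$.

\begin{lemma}\label{lem:nu}
If $\omega$ is the frequency of a group of $q$ qubits, then $\nu=q+1$. If $\omega$ is not the frequency of any group, then:
\begin{itemize}
\item[(a)] $\nu=\infty$ if every group has a mirror group of the same size and the same coupling;
\item[(b)] $\nu=3$ if the condition in (a) fails, but every group has a mirror group with the same value of $q\Gamma^4$, where $q$ is the size of a group and $\Gamma$ its coupling;
\item[(c)] $\nu=2$ otherwise.
\end{itemize}
\end{lemma}

\textbf{Proof.}
Put $H_\omega=\sum_j(\delta_j-\omega)\hat n_j$. The recursion \eqref{eq:y} has a unique solution by Lemma \ref{lem:stable}. So $\nu>m$ if and only if there are vectors $z_p\in\cH_p$ with empty cavity such that $z_0=\zeta$ and
\begin{equation}\label{eq:z}
H_\omega z_p+x_0S_+z_{p-1}=0,\qquad S_-z_p=\chi z_{p-1},\qquad1\le p\le m .
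\end{equation}

Suppose that a group of $q$ qubits has frequency $\omega$. By \eqref{eq:x}, $x_0=0$ and $\chi=i\sqrt{\kt}$. Thus $H_\omega z_p=0$ and $z_p\ne0$ for all $p\le m$. Split the second equation in \eqref{eq:z} along the eigenspaces of $H_\omega$. As in Lemma \ref{lem:stable}, we find that no other group is excited in $z_p$, and so $m\le q$. Conversely, suitable multiples of the symmetric states of the resonant group solve \eqref{eq:z} for $m=q$. Hence $\nu=q+1$.

Now let $\omega\ne\delta_j$ for all $j$. By \eqref{eq:x}, $x_0\ne0$ and $x_j=\Gamma_jx_0/(\omega-\delta_j)$. Substitute $z=\exp(\sum_jx_j\sigma_{+,j})\tilde z$ and use
\[
e^{-x\sigma_+}\hat ne^{x\sigma_+}=\hat n+x\sigma_+,\qquad e^{-x\sigma_+}\sigma_-e^{x\sigma_+}=\sigma_-+x(1-2\hat n)-x^2\sigma_+ .
\]
With $\tilde z_{-1}=0$, the system \eqref{eq:z} becomes
\begin{equation}\label{eq:zt}
H_\omega\tilde z_p=0,\qquad S_-\tilde z_p=2\sum_j\Gamma_jx_j\hat n_j\,\tilde z_{p-1}+\sum_j\Gamma_jx_j^2\sigma_{+,j}\,\tilde z_{p-2},\qquad1\le p\le m.
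\end{equation}
For $p=1$ the only solution is $\tilde z_1=0$.

For $p=2$ write $\tilde z_2=\sum_{j<l}Y_{jl}\sigma_{+,j}\sigma_{+,l}\zeta$ with $Y_{jl}=Y_{lj}$. The first equation says that $Y_{jl}=0$ unless $j$ and $l$ lie in mirror groups. The second says that $\sum_{l\ne j}\Gamma_lY_{jl}=\Gamma_jx_j^2\ne0$, so every group needs a mirror group. Consider mirror groups with sizes $q,q'$, couplings $\Gamma,\Gamma'$ and frequencies $\omega\pm\delta$. By permutation invariance $Y_{jl}$ takes a single value $Y$ between them, and the conditions are
\[
q'\Gamma'Y=\Gamma^3x_0^2/\delta^2,\qquad q\Gamma Y=\Gamma'^3x_0^2/\delta^2 .
\]
They are solvable if and only if $q\Gamma^4=q'\Gamma'^4$, and then $Y\ne0$. This proves (c), and shows that $\nu\ge3$ in case (b).

For $p=3$, the vector $S_-\tilde z_3$ has no component in the kernel of $H_\omega$, whereas the right side of the second equation in \eqref{eq:zt} lies in this kernel. So solvability requires $\sum_j\Gamma_jx_j\hat n_j\tilde z_2=0$. This means $\Gamma^2=\Gamma'^2$, and hence $q=q'$, for all mirror groups. Thus (b) holds.

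In case (a), match the qubits of mirror groups in pairs $(j,l)$. Then $x_l=-x_j$ and $\chi=0$. The vector $z=\prod_{(j,l)}\big(1+x_j(\sigma_{+,j}-\sigma_{+,l})\big)\zeta$ satisfies $(H_\omega+x_0S_+)z=0$ and $S_-z=0$, as one checks on each pair. Its average over the permutations within groups solves \eqref{eq:z} for every $m$. $\square$

The number $\nu$ determines the critical exponent as follows.

\begin{theorem}\label{thm:linear}
Let the network be as in Theorem \ref{thm:main}, let $\xi$ be given by \eqref{eq:long}, and let $\nu$ be as in Lemma \ref{lem:nu}. Let $n,T\to\infty$ with $n/T\to0$. If $\nu<\infty$, then
\begin{equation}\label{eq:lin}
-\log|\langle\eta^{\otimes n},\eta_n\rangle|^2=\Big(\|Ly_\nu\|^2\int|f|^{2\nu}+o(1)\Big)\frac{n^\nu}{T^{\nu-1}}+o(1).
\end{equation}
In this case the fidelity of the transfer function formula tends to $1$ if and only if $n=o(T^{1-1/\nu})$. If $\nu=\infty$, then $\|\eta_n-\eta^{\otimes n}\|=O(n/T)$.
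\end{theorem}

\textbf{Proof.}
We use Lemma \ref{lem:log} with $k=1$ and $k'=\infty$, so that $w_m=\overline{\eta^{\otimes m}}c_m$. By \eqref{eq:y}, $\hat r_m=0$ for $m\le\nu-2$, and $\hat r_{\nu-1}=Ly_\nu$ if $\nu<\infty$.

\emph{Step 1: the orders below $\nu$.} Let $v^0(t)$ be the sequence with components $\xi(t)^m\hat v_m$. It arises from the series for $v(t)$ when every $\xi(r_j)$ is replaced by $\xi(t)$. Put
\[
\ell(t)=\gamma\int_0^\infty e^{-\gamma s}|\xi(t-s)-\xi(t)|ds,\qquad\text{so that}\quad\|\ell\|_2\le\frac{\|f'\|_2}{\gamma T}.
\]
We have $|\prod_{j=1}^p\xi(r_j)-\xi(t)^p|\le\varepsilon^{p-1}\sum_j|\xi(r_j)-\xi(t)|$. The computation leading to \eqref{eq:vbound} therefore gives
\[
\|v(t)-v^0(t)\|_*\le\sum_{p\ge1}p2^{-p}\,\ell(t)/\varepsilon=2\ell(t)/\varepsilon .
\]

Let $2\le m<\nu$. Since $W(t_2,t_1)v(t_1)=0$, we may replace $J(t_1)$ by $J(t_1)-g\xi(t_1)$ in \eqref{eq:cW}. The operators to its left lower the excitation number by at most $m-1\le\nu-2$. The sequence $(J-g\xi)v^0$ has components $\xi^{p+1}\hat r_p$, which vanish for $p\le\nu-2$. So we may also replace $v$ by $v-v^0$. Lemma \ref{lem:bound} now yields
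\[
|c_m|\le C^m\varepsilon^{m-1}\ell(t_1)e^{-\gamma(t_m-t_1)},\qquad
|w_m|\le C^m\varepsilon^{2m-2}\rho(t_1)\ell(t_1)e^{-\gamma(t_m-t_1)} .
\]
We have $\int\rho\ell=O(1/T)$ and $|\lambda|\le\gamma/2$. Hence, for small $|u|/T$, the terms with $2\le m<\nu$ in \eqref{eq:phi} add up to $O(|u|^2/T^2)$.

If $\nu=\infty$, these are all the terms. Cauchy's estimate on $|u|=2n$ gives $D=O(n^2/T^2)$ in \eqref{eq:major}. Thus $\|\eta_n-\eta^{\otimes n}\|^2=2-2\re I_n=O(n^2/T^2)$, as claimed.

\emph{Step 2: the order $\nu$.} Let $\nu<\infty$. By \eqref{eq:mterm}, the terms with $m>\nu$ in \eqref{eq:phi} add up to $O(|u|^{\nu+1}/T^\nu)$. Dropping the exponential from the term $m=\nu$ causes an error of the same order, since $\sup|\lambda|=O(|u|/T)$ by \eqref{eq:lambda}. By \eqref{eq:local}, \eqref{eq:wbound} and dominated convergence as before,
\[
T^{\nu-1}\int_{\Delta_\nu}w_\nu\to Q\int|f|^{2\nu},\qquad Q\triangleq\bar g^\nu\int_{[0,\infty)^{\nu-1}}\beta_\nu(s)ds .
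\]
Hence, uniformly for $|u|\le4n$,
\[
\varphi(u)=\Big(Q\int|f|^{2\nu}+o(1)\Big)\frac{u^\nu}{T^{\nu-1}}+o(1).
\]
By Lemma \ref{lem:saddle}, \eqref{eq:lin} follows once we show that $2\re Q=-\|\hat r_{\nu-1}\|^2$.

\emph{Step 3: the real part of $Q$.} As in Step 1, we may replace $(1+L)\hat v$ by $\hat r$ in the formula \eqref{eq:cW} for $\beta_\nu$. The lowest component of $\hat r$ lies in $\cH_{\nu-1}$. To reach $\zeta$, each of the remaining $\nu-1$ factors $1+L$ must act as $L$, and no excitation may be created. Thus $\beta_\nu(s)=\langle\zeta,Le^{K_\omega s_{\nu-1}}\cdots Le^{K_\omega s_1}\hat r_{\nu-1}\rangle$, and
\[
Q=\bar g^\nu\langle\zeta,(-LK_\omega^{-1})^{\nu-1}\hat r_{\nu-1}\rangle .
\]
For $1\le m<\nu$ we have $L\hat v_m=(g-1)\hat v_{m-1}$. Together with $K_\omega^\dagger=-K_\omega-L^\dagger L$, this gives $K_\omega^\dagger\hat v_m=-gL^\dagger\hat v_{m-1}$. In other words, $\bra{\hat v_m}=\bar g\bra{\hat v_{m-1}}(-LK_\omega^{-1})$ on $\cH_m$. Therefore $Q=\bar g\langle\hat v_{\nu-1},\hat r_{\nu-1}\rangle$.

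For every $m\ge1$, the real part of the identity $\langle\hat v_m,K_\omega\hat v_m\rangle=\langle L\hat v_m,\hat v_{m-1}\rangle$ gives
\[
\|\hat v_{m-1}\|=\|\hat v_{m-1}+L\hat v_m\|=\|g\hat v_{m-1}+\hat r_{m-1}\| .
\]
For $m=1$ this says that $|g|=1$. For $m=\nu$ it then says that $2\re Q=-\|\hat r_{\nu-1}\|^2$. $\square$

As an illustration, take the configurations whose single-photon responses are compared in \cite[Section 4.2]{DCZ20}: $N=2$, $\Gamma_1=\Gamma_2=\Gamma$ and $\delta_r=\omega=0$. Let $\ket{p,m}$ be the normalized symmetric state with $p$ excited qubits and $m$ cavity photons. In this basis $K$ is tridiagonal on each $\cH_{p+m}$, and the constants in \eqref{eq:lin} follow from the identity $\|LK^{-1}z\|^2=-2\re\langle z,K^{-1}z\rangle$.

\begin{itemize}
\item \emph{Red or blue detuning}, $\delta_1=\delta_2=\delta\ne0$. Here $\nu=2$, and the critical photon number is of order $T^{1/2}$. By \eqref{eq:y2}, $Ly_2=-i\sqrt2\,\Gamma x_1^2LK^{-1}\ket{1,1}$, so
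\[
\|Ly_2\|^2=4\Gamma^2\Big(\frac{4\kt\Gamma^2}{\kt^2\delta^2+16\Gamma^4}\Big)^2\re\frac1{\kt/2+4\Gamma^2/\kt+i(\delta-\Gamma^2/\delta)} .
\]
\item \emph{Mutual resonance}, $\delta_1=\delta_2=0$. Here $\nu=3$, and the critical photon number is of order $T^{2/3}$. By \eqref{eq:y} and \eqref{eq:z}, $Ky_3=-\frac{\kt^{3/2}}{2\Gamma^2}\ket{2,1}$, so
\[
\|Ly_3\|^2=\frac{\kt^2(\kt^2+4\Gamma^2)}{\Gamma^4(\kt^2+12\Gamma^2)} .
\]
\item \emph{Red+blue detunings}, $\delta_1=-\delta_2\ne0$. Here $\nu=\infty$, and the transfer function formula is asymptotically exact for every $n=o(T)$.
\end{itemize}

\begin{remark}
By Lemma \ref{lem:nu}, the feedback parameter $\mu$ has no effect on the exponent. It does change the constants: both expressions above tend to zero as $\mu\to1$. Here $\mu$ is held fixed while $T\to\infty$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have extended the single-photon input-output relation of \cite{DCZ20} to $n$-photon Fock pulses, for every number of qubits, provided that qubits of equal frequency have equal couplings. The responses to at most $k$ photons determine the output up to $n=o(T^{k/(k+1)})$, and a logarithmic $k$ suffices at a small fixed flux. For slowly varying pulses with $n=o(T)$, these exponents are optimal at all but finitely many carrier frequencies, and the range of the transfer function formula has been found at every frequency. Two questions are not settled here. One is the critical photon number for mirror-paired qubits, which lies beyond the regime $n=o(T)$. The other is the many-photon output of networks that violate Assumption \ref{ass} and can retain excitations.

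\end{document}
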